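\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\PS}{\mathsf{P}}
\newcommand{\Pred}{\mathsf{P{+}\forall red}}
\newcommand{\QURes}{\mathsf{QU\mbox{-}Res}}
\newcommand{\CPred}{\mathsf{CP{+}\forall red}}
\newcommand{\PCRred}{\mathsf{PCR{+}\forall red}}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\capa}{\operatorname{capacity}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\asg}[1]{\langle #1\rangle}

\title{Size, Cost, and Capacity:\\ A Proof without Strategy Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
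The Size-Cost-Capacity Theorem of Beyersdorff, Blinkhorn and Hinde says that
every semantic $\Pred$ refutation $\pi$ of a quantified Boolean formula (QBF)
$\Phi$, over any base system $\PS$, has size at least
$\cost(\Phi)/\capa(\pi)$. The original proof extracts a winning strategy from
$\pi$ round by round. We prove the full theorem by a short argument that
extracts nothing. Universal reduction stays sound when the universal player is
confined to the values of the response maps of $\pi$, and the theorem is just
soundness for this smaller game. The only other ingredient is the determinacy
of finite games.

As applications, we raise their lower bound for Polynomial Calculus with
Resolution from $\sqrt{\cost(\Phi)}$ to $\cost(\Phi)$ monomials, and we shorten
the hardness proof for their random QBFs, in the same range of parameters. Like
the original, this last proof quotes a tail bound for random 2-SAT.
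\end{abstract}

\noindent\textit{Key words and phrases:} quantified Boolean formulas, proof
complexity, lower bounds.

\section{Introduction}

\subsection{Proof complexity and the evaluation game}

A QBF describes a game in which two players assign the variables in the order
of the prefix. The formula is false when the universal player can force the
matrix to be false. Many calculi certify this by adding one rule,
\emph{universal reduction}, to a propositional proof system $\PS$. The result
is called $\Pred$ \cite{BBC16}.

Beyersdorff, Blinkhorn and Hinde \cite{BBH19} found a reason for hardness that
applies across these calculi. The \emph{cost} of a formula measures how many
different moves the universal player needs in one block. The \emph{capacity} of
a refutation measures how many moves she needs against one line. Their main
result, the Size-Cost-Capacity Theorem, is the inequality
\[
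|\pi|\ \ge\ \frac{\cost(\Phi)}{\capa(\pi)}.
\]
It holds even for \emph{semantic} refutations, in which any propositional
consequence may be drawn in a single step.

\subsection{Our contributions}

\subsubsection*{A short proof of Size-Cost-Capacity}
The lines of $\pi$ supply at most $|\pi|\cdot\capa(\pi)$ moves for each block.
Forbid the universal player all other moves. The usual soundness argument for
universal reduction asks only one thing of her: when a line can be falsified by
a move in its last block, she must be able to falsify it. She still can. So
$\pi$ shows that she wins the restricted game, and this bounds the cost
(Theorem~\ref{thm:scc}).

The proof in \cite{BBH19} has five steps before its final count. It
\begin{enumerate}
\item proves that semantic refutations are sound;
\item defines a strategy from successive restrictions of the refutation;
\item proves that existential restrictions preserve refutations;
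\item proves that suitably chosen universal restrictions preserve them too;
\item shows by induction on the rounds, using (1), (3) and (4), that the
strategy wins.
\end{enumerate}
We carry out step (1) in the restricted game, where it is no harder, and steps
(2)--(5) disappear. Nothing in the statement is given up: the prefix, the
matrix and the base system are arbitrary, and a reduction may assign only part
of a block. The whole argument is in Subsection~\ref{subsec:scc}, and it uses
no result of \cite{BBH19}.

\subsubsection*{Applications}
The remaining sections are not needed for the theorem. They show that its main
consequences have short proofs too. Every refutation of $\Phi$ in
QU-Resolution or in QBF Cutting Planes has at least $\cost(\Phi)$ lines, and
every refutation in QBF Polynomial Calculus with Resolution has at least
$\cost(\Phi)$ monomials (Corollary~\ref{cor:three}). The last bound is
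$\sqrt{\cost(\Phi)}$ in \cite{BBH19}. We also reprove that, for constants
$1<c<2$ and $\epsilon>0$ and for $1\le m\le(1-\epsilon)\log_2 n$, the random
formulas $Q(n,m,c)$ with high probability require size $2^{\Omega(n^\epsilon)}$
in these three systems (Theorem~\ref{thm:random}).

\subsection{Relation to previous work}

The closest work is \cite{BBH19}; see also Hinde's thesis \cite{Hin19}. The
theorem, the notions of cost, response map and capacity, and both formula
families below come from there. So does the count of at most
$|\pi|\cdot\capa(\pi)$ moves per block. That paper adapts the round-based
strategy extraction of Goultiaeva, Van Gelder and Bacchus \cite{GGB11}.

A second line of work extracts strategies as decision lists
\cite{BJ12,BBC16,MS21,BBMP23,BHKS24}. When such a list outputs a whole block at
a time, its length bounds the number of responses, so this route can also give
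lower bounds by cost. It likewise defines a strategy from the refutation and
then verifies that the strategy wins. Extraction of either kind yields an
explicit strategy. Our argument shows only that one exists, which is all that
the theorem requires.

Neither of our two ingredients is new by itself. Letting the universal player
deviate from a given play is the standard way to prove universal reduction
sound, and we follow \cite[Section~4.2]{BBH19}. Limiting her to a set of moves
is familiar from Chen's \emph{adversaries} in quantified constraint
satisfaction \cite{Che08}. It also underlies partial expansion \cite{JM15} and
the lower bounds of Beyersdorff and Blinkhorn for expansion calculi
\cite{BB18}. Our contribution is the observation that the two together already
prove Size-Cost-Capacity. We are not aware of an earlier proof along these
lines.

\subsection{Organisation of the paper}

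Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:equality} shows
the idea on an example. Section~\ref{sec:framework} recalls semantic
refutations, and Section~\ref{sec:scc} proves the theorem. Capacity bounds and
random formulas follow in Sections~\ref{sec:capacity} and~\ref{sec:random}.
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Quantified Boolean formulas}

We write a QBF as
$\Phi=\exists E_1\forall U_1\cdots\exists E_n\forall U_n\cdot\phi$. The
\emph{blocks} $E_i,U_i$ are disjoint finite sets of variables, of which $E_1$
and $U_n$ may be empty. The \emph{matrix} $\phi$ is a propositional formula in
these variables. The words \emph{left} and \emph{right} refer to the order of
the blocks. We write $\asg{X}$ for the set of total assignments to $X$, and
$\phi[\alpha]$ for the restriction of $\phi$ by an assignment $\alpha$.

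\subsection{QBF semantics}

In the \emph{evaluation game} the blocks are assigned from left to right, each
$E_i$ by the existential player (he) and each $U_i$ by the universal player
(she). The resulting total assignment is a \emph{play}. He wins if it satisfies
$\phi$, and she wins otherwise. A \emph{strategy} chooses a player's next move
as a function of the moves made so far. The QBF is false if and only if she has
a winning strategy.

Given a non-empty set $M_U\subseteq\asg{U}$ for each universal block $U$, the
\emph{$M$-game} is the same game, except that her move on $U$ must lie in
$M_U$. His moves are not limited. Like every finite win-or-lose game of perfect
information, it is determined.

\begin{fact}[Zermelo]
\label{fact:det}
One of the two players has a winning strategy in the $M$-game.
\end{fact}

\begin{proof}
Work backwards from the final positions. The player to move wins if some
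allowed move leads to a position that this player wins. Otherwise the opponent
wins.
\end{proof}

\subsection{QBF resolution}

\emph{QU-Resolution} ($\QURes$) \cite{KKF95,Gel12} refutes QBFs whose matrix is
a set of clauses. It derives non-tautological clauses from the matrix by
resolution, weakening and universal reduction, and ends with the empty clause.
A reduction step deletes literals of one universal block $U$ from a clause that
has no variable right of $U$.

\section{A direct proof of hardness for the equality formulas}
\label{sec:equality}

This section is only an illustration. The \emph{equality formula} $EQ(n)$ of
\cite{BBH19}, for $n\ge1$, is
\[
\exists x_1\cdots x_n\,\forall u_1\cdots u_n\,\exists t_1\cdots t_n\cdot
\bigwedge_{i=1}^n\bigl((x_i\vee u_i\vee\neg t_i)\wedge
(\neg x_i\vee\neg u_i\vee\neg t_i)\bigr)\wedge\bigvee_{i=1}^n t_i .
\]
The universal player wins by copying each $x_i$ to $u_i$. If some
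$u_i\neq x_i$, her opponent wins by making $t_i$ true and the other $t_j$
false. So she cannot spare a single move.

\begin{prop}[\cite{BBH19}]
Every $\QURes$ refutation of $EQ(n)$ has at least $2^n$ clauses.
\end{prop}

\begin{proof}
For each clause of the refutation, pick a universal move that falsifies all its
universal literals. If there are fewer than $2^n$ clauses, some move $\gamma$
is never picked. Forbid $\gamma$. The existential player now wins by setting
$x_i=\gamma(u_i)$ for all $i$ and choosing the $t_i$ as above.

Consider the plays that arise in this way. They all satisfy the matrix, and
resolution and weakening preserve being true on all of them. So does reduction.
Its premise contains no $t_i$, and is true on the play that uses the move
picked for it. Hence it contains a true literal on some $x_i$. That literal is
true on all the plays and survives the reduction. So the plays satisfy the
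empty clause, which is absurd.
\end{proof}

\section{The framework}
\label{sec:framework}

We need very little of the definition of a \emph{base system} $\PS$ in
\cite[Section~4.1]{BBH19}. Each \emph{line} $L$ has a set of variables
$\vars(L)$, taken from those of $\Phi$, and denotes a Boolean function of them.
The line $\bot$ is always false. The restriction $L[\beta]$ denotes the
restricted function. Every axiom is entailed by the matrix $\phi$. We use no
other property of $\PS$.

The \emph{rightmost block} of $L$ is the last block that meets $\vars(L)$. The
line is \emph{reducible} if this block is universal.

\begin{defi}[semantic refutation \cite{BBH19}]
\label{def:ref}
A \emph{semantic $\Pred$ refutation} of $\Phi$ is a sequence $\pi$ of lines,
ending in $\bot$, in which every line is
\begin{enumerate}
\item[(a)] entailed by $\phi$ together with the earlier lines, or
\item[(b)] equivalent to $L[\beta]$, where the \emph{premise} $L$ is an earlier
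reducible line and $\beta$ is a partial assignment to the rightmost block of
$L$.
\end{enumerate}
We write $|\pi|$ for the number of lines.
\end{defi}

Case (a) merges the axiom and consequence rules of \cite{BBH19}. It also covers
vacuous reductions, which assign no variable of their premise. Every ordinary
$\Pred$ refutation is a semantic one. A lower bound on $|\pi|$ also bounds any
measure of size that charges for each line.

\section{The Size-Cost-Capacity Theorem}
\label{sec:scc}

\subsection{Cost}

\begin{defi}[cost \cite{BBH19}]
The \emph{cost} of a false QBF $\Phi$ is the least $k$ such that the universal
player has a winning strategy that, over all plays, uses at most $k$ different
assignments to each universal block.
\end{defi}

For instance, $\cost(EQ(n))=2^n$.

\subsection{Capacity}

\begin{defi}[response map, capacity \cite{BBH19}]
Let $L$ be a reducible line with rightmost block $U$. A \emph{response map} for
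$L$ is a function $\R:\asg{\vars(L)\setminus U}\to\asg{U}$ such that
$\R(\alpha)$ falsifies $L[\alpha]$ whenever $L[\alpha]$ is not a tautology. Let
$\capa(L)$ be the least size of the range of a response map for $L$. The
\emph{capacity} of a refutation $\pi$ is the maximum of $\capa(L)$ over its
reducible lines, or $1$ if it has none.
\end{defi}

\subsection{Soundness and Size-Cost-Capacity}
\label{subsec:scc}

\begin{thm}[Size-Cost-Capacity \cite{BBH19}]
\label{thm:scc}
Let $\PS$ be a base system and let $\pi$ be a semantic $\Pred$ refutation of a
QBF $\Phi$. Then $\Phi$ is false and
\[
|\pi|\ \ge\ \frac{\cost(\Phi)}{\capa(\pi)}.
\]
\end{thm}

\begin{proof}
Give each reducible line $L$ of $\pi$ a response map $\R_L$ of smallest range.
For each universal block $U$, let $M_U$ be the union of the ranges of the
$\R_L$ over the lines with rightmost block $U$. If there is no such line, let
$M_U$ consist of one arbitrary move. Then $|M_U|\le|\pi|\cdot\capa(\pi)$, so it
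suffices to show that the universal player wins the $M$-game.

Suppose not. By Fact~\ref{fact:det}, the existential player has a winning
strategy $T$ in the $M$-game. Call a play of this game a \emph{$T$-play} if he
follows $T$. Since $\pi$ ends in $\bot$, there is a first line $L'$ that is
falsified by some $T$-play $\tau$. As $\tau$ satisfies $\phi$ and all earlier
lines, $L'$ is not of type (a). So $L'$ is equivalent to $L[\beta]$, for an
earlier reducible line $L$ and a partial assignment $\beta$ to its rightmost
block $U$.

Let $\alpha$ be the part of $\tau$ on $\vars(L)\setminus U$. Since $\tau$
falsifies $L[\beta]$, the line $L[\alpha]$ is not a tautology, and so
$\R_L(\alpha)$ falsifies it. Let the universal player repeat her moves from
$\tau$ left of $U$, play $\R_L(\alpha)\in M_U$ on $U$, and finish with any
allowed moves. Left of $U$, the strategy $T$ answers as it did in $\tau$. The
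resulting $T$-play therefore extends $\alpha\cup\R_L(\alpha)$ and falsifies
$L$. This contradicts the choice of $L'$.
\end{proof}

The proof consults $\R_L$ only when $L$ is a premise of a reduction, which
gives a slightly sharper statement.

\begin{cor}
\label{cor:sum}
Let $\pi$ be a semantic $\Pred$ refutation of $\Phi$, and suppose that
$\cost(\Phi)>1$. Then, for some universal block $U$, the capacities of the
premises of reductions on $U$ sum to at least $\cost(\Phi)$.
\end{cor}

\begin{proof}
Form each $M_U$ from these premises alone. The same proof gives
$\cost(\Phi)\le|M_U|$ for some $U$. Since $|M_U|>1$, this set is the union of
the ranges of their response maps.
\end{proof}

\section{Capacity bounds}
\label{sec:capacity}

The lines of Cutting Planes with universal reduction ($\CPred$) are integer
linear inequalities. The lines of Polynomial Calculus with Resolution and
universal reduction ($\PCRred$) are equations $p=0$. Here $p$ is a polynomial,
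over any fixed field $\mathbb F$, in the variables $x$ and their twins
$\bar x$, and $\bar x$ takes the value $1-x$. The rules of both systems, and
those of $\QURes$, fall under Definition~\ref{def:ref}. The size of a $\PCRred$
refutation is the total number of monomials in its lines.

The next proposition is from \cite[Sections~5 and~6]{BBH19}. For polynomials we
replace the inductive construction given there by the choice of a basis.

\begin{prop}
\label{prop:cap}
A reducible clause or linear inequality has capacity $1$. A reducible
polynomial equation has capacity at most its number of monomials.
\end{prop}

\begin{proof}
Let $U$ be the rightmost block. For a clause, always respond with one fixed
assignment that falsifies its $U$-literals. For an inequality
$\sum a_xx\ge A$, always respond with one fixed assignment that minimises
$\sum_{u\in U}a_uu$.

Write a polynomial equation as $\sum_{j=1}^N f_jv_j=0$, where the $v_j$ are the
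distinct $U$-parts of its monomials and the $f_j$ do not involve $U$. Each
$\beta\in\asg U$ gives a vector $(v_1[\beta],\dots,v_N[\beta])\in\mathbb F^N$.
Choose a non-empty set $B$ of at most $N$ assignments whose vectors span all
these vectors. For fixed $\alpha$, the value $\sum_j f_j[\alpha]v_j[\beta]$ is
linear in the vector of $\beta$. If it vanishes for all $\beta\in B$, it
vanishes for all $\beta$. Hence there is a response map with values in $B$.
\end{proof}

\begin{cor}
\label{cor:three}
Every $\QURes$, $\CPred$ or $\PCRred$ refutation of a QBF $\Phi$ has size at
least $\cost(\Phi)$.
\end{cor}

\begin{proof}
If $\cost(\Phi)=1$, the last line alone suffices. Otherwise combine
Corollary~\ref{cor:sum} with Proposition~\ref{prop:cap}.
\end{proof}

The gain over $\sqrt{\cost(\Phi)}$ for $\PCRred$ comes only from adding the
capacities of the lines instead of taking their maximum. The argument of
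\cite{BBH19} permits this as well.

\section{Randomly generated formulas with large cost}
\label{sec:random}

\begin{defi}[\cite{BBH19}]
Take pairwise disjoint sets of variables $X_1,\dots,X_n$ of size $m$ and
$Y_1,\dots,Y_n$ of size $n$. There are $N=4mn(n-1)$ clauses that consist of one
literal on $X_i$ and two literals on distinct variables of $Y_i$. Independently
for each $i$, let $\psi_i$ be a uniformly random set of $\lfloor cn\rfloor$ of
them. Then
\[
Q(n,m,c):=\exists Y_1\cdots Y_n\,\forall X_1\cdots X_n\,\exists t_1\cdots t_n
\cdot\bigwedge_{i=1}^n\bigwedge_{C\in\psi_i}(\neg t_i\vee C)\wedge
\bigvee_{i=1}^n t_i .
\]
\end{defi}

The existential player can finish successfully exactly when the first two moves
satisfy some $\psi_i$. For the rest of this section, $1<c<2$ and $\epsilon>0$
are constants, $1\le m\le(1-\epsilon)\log_2n$, and $n$ is large.

To see that the formula is false we use the same result as \cite{BBH19}. A
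\emph{2-clause} has two literals, on distinct variables.

\begin{thm}[de la Vega \cite{Veg01}; see also \cite{BBCKW01}]
\label{thm:vega}
For each constant $c'>1$, a uniformly random set of $\lceil c'n\rceil$
2-clauses on $n$ variables is satisfiable with probability $o(1/n)$.
\end{thm}

\begin{lem}
\label{lem:false}
With probability $1-o(1)$, the formula $Q(n,m,c)$ is false.
\end{lem}

\begin{proof}
Fix $1<c'<c$ and put $\delta=(c-c')/2$. Draw the clauses of $\psi_i$ one at a
time. Whatever came before, a draw repeats an earlier existential part with
probability at most $2m\cdot cn/N\le1/(n-1)$. So the probability of at least
$\delta n$ repeats is at most $2^{cn}(n-1)^{-\delta n}=o(1/n)$. With fewer
repeats there are at least $\lceil c'n\rceil$ distinct existential parts, and
by symmetry the first $\lceil c'n\rceil$ of them form a uniformly random set.

By Theorem~\ref{thm:vega} and a union bound over $i$, with probability $1-o(1)$
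the existential parts of every $\psi_i$ are unsatisfiable. Then any first move
falsifies the existential part of a clause in each $\psi_i$. The universal
player wins by falsifying the remaining literal of each of these clauses.
\end{proof}

Call $i$ \emph{good} if $\psi_i[\beta]$ is satisfiable for every
$\beta\in\asg{X_i}$. At this point \cite{BBH19} quotes a threshold theorem of
Creignou, Daud\'e, Egly and Rossignol \cite{CDER15}. The case that is needed
follows directly from the bicycle count of Chv\'atal and Reed \cite{CR92}.

\begin{lem}
\label{lem:good}
With probability $1-o(1)$, at least $n/2$ indices are good.
\end{lem}

\begin{proof}
We first recall why an unsatisfiable set of 2-clauses contains a
\emph{bicycle}. This is a list of $s+1$ distinct clauses
\[
a\vee w_1,\quad \neg w_1\vee w_2,\quad\dots,\quad\neg w_{s-1}\vee w_s,\quad
\neg w_s\vee b,
\]
where $s\ge2$, the literals $w_j$ are on distinct variables, and $a,b$ are
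literals on those variables. Read each clause $l\vee l'$ as two arcs
$\neg l\to l'$ and $\neg l'\to l$. A set of 2-clauses is unsatisfiable if and
only if some literal $x$ has paths to and from $\neg x$ \cite{APT79}. Over all
such $x$, choose a shortest path $x\to w_1\to\dots\to w_r=\neg x$. Then
$r\ge2$. The literals $w_1,\dots,w_r$ are on distinct variables, since a
repeated or complementary pair would give a shorter choice. Continue along a
path from $w_r$ back to $x$, through $w_{r+1},\dots,w_s$, up to the first
literal $b$ whose variable has already occurred. The arcs give the displayed
clauses, with $a=w_r$. These clauses are distinct: among the literals
$\neg w_1,\dots,\neg w_s$, the first clause contains none, each middle clause
contains exactly its own $\neg w_j$ with $j<s$, and the last contains
$\neg w_s$.

Now fix $i$ and $\beta\in\asg{X_i}$. A given 2-clause lies in $\psi_i[\beta]$
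only if one of $m$ particular clauses was drawn, and any $k$ distinct clauses
are all drawn with probability at most $(cn/N)^k$. So any $k$ distinct
2-clauses all lie in $\psi_i[\beta]$ with probability at most $q^k$, where
$q=mcn/N=c/(4(n-1))$. Hence $\psi_i[\beta]$ contains a bicycle with probability
at most
\[
\sum_{s\ge2}(2n)^s(2s)^2q^{s+1}=4q\sum_{s\ge2}s^2(2nq)^s=O(1/n),
\]
because $2nq\to c/2<1$. There are $2^m\le n^{1-\epsilon}$ choices of $\beta$,
so $i$ fails to be good with probability $O(n^{-\epsilon})$. Markov's
inequality completes the proof.
\end{proof}

The last step is the counting argument of \cite[Section~7]{BBH19}, phrased as a
random guess.

\begin{thm}[\cite{BBH19}]
\label{thm:random}
Let $1<c<2$ and $\epsilon>0$ be constants, and let
$1\le m\le(1-\epsilon)\log_2n$. With probability $1-o(1)$, the formula
$Q(n,m,c)$ is false and each of its $\QURes$, $\CPred$ and $\PCRred$
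refutations has size at least $e^{n^\epsilon/2}$.
\end{thm}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:false} and~\ref{lem:good}, and let
$B$ be the set of moves used by a winning universal strategy. For each good
$i$, let the existential player guess $\gamma_i\in\asg{X_i}$, uniformly and
independently, and assign $Y_i$ so as to satisfy $\psi_i[\gamma_i]$. He assigns
the other $Y_i$ arbitrarily. A reply loses if it agrees with some $\gamma_i$ on
$X_i$. So a fixed reply wins with probability at most
$(1-2^{-m})^{n/2}\le e^{-n^\epsilon/2}$. Some reply in $B$ always wins, and
therefore $|B|\ge e^{n^\epsilon/2}$. Thus the cost is at least
$e^{n^\epsilon/2}$, and Corollary~\ref{cor:three} applies.
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:conclusions}

A refutation in $\Pred$ proves more than the falsity of its input. It proves
that the universal player wins with only the moves needed to falsify the
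premises of its reductions. Size-Cost-Capacity follows by counting those moves.

\subsubsection*{Open Problems}
The proof relies on the premise of a reduction having no variable right of the
reduced block, so that nothing played after the deviation matters. The theorem
does not carry over to long-distance Q-resolution, where the equality formulas
have short refutations \cite{BBH19}. We ask whether some other restriction of
the universal player, on her strategies instead of her moves, stays sound there
and gives lower bounds as directly.

\end{document}
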